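\documentclass[aps,pra,notitlepage]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\bra}[1]{\left\langle#1\right|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Diluted maximum-likelihood iterations can entangle independent systems\\ in incomplete quantum tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When two systems are measured locally and the observed frequencies factorize, the $R\rho R$ algorithm started from the completely mixed state produces only product states. We show that its diluted version can instead converge arbitrarily close to any prescribed pure entangled state. Given the target, the accuracy and an upper bound on the step parameter, we construct two incomplete three-outcome measurements, in a very large dimension, for which this happens on the statistics of two independent fair coins. The result holds for every step sequence that obeys the bound and has an infinite sum. The likelihood increases in each step and tends to its maximum. Three outcomes per system is the least possible number.
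\end{abstract}

\maketitle

\section{Introduction.}

Quantum tomography (QT) turns a record of measurements on identically prepared systems into an estimate of their density matrix. It is often used to demonstrate entanglement, so it is important to know whether the entanglement seen in an estimate could have been put there by the reconstruction.

A standard method is \emph{maximum-likelihood} (MaxLik) reconstruction \cite{hradil}, frequently carried out with the $R\rho R$ iteration \cite{rrr}. \v{R}eh\'{a}\v{c}ek, Hradil, Knill and Lvovsky \cite{diluted} found that this iteration can cycle. They ``diluted'' it by replacing the operator $R$ with $\id+\epsilon R$, and showed that a small enough $\epsilon$ increases the likelihood. Gon\c{c}alves {\it et al.} \cite{goncalves} supplied a practical line search, and Oberender \cite{oberender} pointed out that some fixed points are not maxima.

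These works ask whether the maximum is reached. If the measurement is tomographically incomplete, many states can attain it, and the algorithm chooses among them. Incomplete measurements occur already in Ref.~\cite{diluted}, whose trapped-ion data were taken partly to check for unwanted entanglement. One can remove the ambiguity by maximizing the entropy \cite{teo}, or bound observables over all maximizers \cite{keith}. To our knowledge, the choice made by the diluted iteration itself has not been examined, although the analogous question for least-squares matrix factorization is well studied \cite{bias}.

Several sources of spurious entanglement are known. First, statistical fluctuations bias the MaxLik estimate \cite{schwemmer}. Second, the measurements may be miscalibrated \cite{rosset}. Third, entropy maximization can turn correlated but incomplete data into an entangled state when a separable one would fit \cite{horodecki}. The case of local measurements with exactly factorizing frequencies appears safe from all of these. Indeed, Rosset {\it et al.} \cite{rosset} showed that the likelihood is then maximized by a product state, which settles the matter whenever the maximizer is unique.

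In this paper, we ask whether dilution keeps independent systems independent when the maximizer is not unique. We find that it can fail as badly as possible. For any pure bipartite state and any finite $\epsilon_*$, we construct three-outcome local measurements and uncorrelated data for which the diluted iteration, started from the completely mixed state, converges as close to that state as we wish. The same experiment works for all steps $0<\epsilon_k\le\epsilon_*$ with $\sum_k\epsilon_k=\infty$, so smaller steps are no remedy. The undiluted iteration produces only product states on these data. The measurements are designed for the purpose and their dimension is very large; we make no claim about the size of the effect in typical experiments.

\section{The iterative algorithm for independent systems.}

Consider a positive-operator-valued measure (POVM) $\{\Pi_j\}$ on a finite-dimensional space, with observed relative frequencies $f_j$. The log-likelihood per sample and its gradient are
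\begin{equation}\label{R}
\ell(\rho)=\sum_jf_j\log\Tr(\Pi_j\rho),\qquad R(\rho)=\sum_j\frac{f_j}{\Tr(\Pi_j\rho)}\Pi_j ,
\end{equation}
where the sums run over the observed outcomes. We have $\Tr[R(\rho)\rho]=1$, and by concavity $\rho$ is a MaxLik state if and only if $R(\rho)\le\id$. The diluted iteration is
\begin{equation}\label{iter}
\rho^{(k+1)}=\mathcal N\big[A_k\rho^{(k)}A_k\big],\qquad A_k=(1-t_k)\id+t_kR(\rho^{(k)}),\qquad t_k=\frac{\epsilon_k}{1+\epsilon_k},
\end{equation}
where $\mathcal N$ normalizes the trace. We always start from $\rho^{(0)}=\mathcal N[\id]$. The $R\rho R$ algorithm is the case $t_k=1$.

We call an experiment on two systems \emph{independent} if its POVM is $\{\Pi_i\otimes\Pi'_j\}$ and its frequencies are $f_if'_j$. In that case
\begin{equation}\label{factor}
R(\rho_A\otimes\rho_B)=R_A(\rho_A)\otimes R_B(\rho_B),
\end{equation}
as noted in Ref.~\cite{rosset}. Hence a product of local MaxLik states is a MaxLik state, and every $R\rho R$ iterate is a product state.

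Dilution breaks this structure. If $r_1,r_2$ and $r'_1,r'_2$ are eigenvalues of $R_A$ and $R_B$, the eigenvalues $A_{ij}=1-t+tr_ir'_j$ of the diluted operator satisfy
\begin{equation}\label{cross}
A_{11}A_{22}-A_{12}A_{21}=t(1-t)(r_1-r_2)(r'_1-r'_2),
\end{equation}
whereas a product operator would give zero. The defect is of first order in $t$, as is the progress made in a step. It therefore need not disappear when the steps are made smaller.

Such correlations do not always amount to entanglement. If the elements of one local POVM commute, all iterates have the form $\sum_i\proj i\otimes\rho_i$ in their common eigenbasis, and are separable. In particular, entanglement requires at least three outcomes on each side.

We will also need a condition under which no step can decrease the likelihood. Suppose that the largest eigenvalue of each observed $\Pi_j$ is at most twice its smallest. Consider a step $\rho\to\rho'$ and put $\sigma^2=\Tr[\rho(R-\id)^2]$. The trace removed by $\mathcal N$ is $Z=1+t^2\sigma^2$. The purifications $\rho^{1/2}$ and $A\rho^{1/2}/\sqrt Z$ have overlap $Z^{-1/2}$, so $\|\rho'-\rho\|_1^2/4\le t^2\sigma^2/Z$. The relative changes $d_j=\Tr(\Pi_j\rho')/\Tr(\Pi_j\rho)-1$ thus obey $d_j\ge-1/2$ and $d_j^2\le t^2\sigma^2/Z$. Since $R\ge0$,
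\[
\sum_jf_jd_j=\frac{2t\sigma^2+t^2\Tr[\rho(R-\id)^3]}{Z}\ge\frac{(2t-t^2)\sigma^2}{Z}.
\]
Using $\log(1+d)\ge d-d^2$ for $d\ge-1/2$, we obtain
\begin{equation}\label{mono}
\ell(\rho')-\ell(\rho)\ge 2t(1-t)\sigma^2/Z .
\end{equation}

\section{Entanglement produced by dilution.}

Now let us show that the correlations in Eq.~(\ref{cross}) can be converted into any pure entangled state.

\medskip\noindent{\bf Theorem.} {\it Let $\Phi$ be a unit vector in $\cS\otimes\cS$, where $\cS=\mathbb C^m$, and let $\eta>0$ and $0<\epsilon_*<\infty$. There are a finite-dimensional space containing $\cS$ and two POVMs on it, $\{\Pi_+,\Pi_-,\Pi_0\}$ and $\{\Pi'_+,\Pi'_-,\Pi'_0\}$, with the following properties. Take the independent experiment in which each of the four outcomes $(\pm,\pm)$ has frequency $1/4$.
\begin{itemize}
\item[(i)] The MaxLik states are the states supported on $\cS\otimes\cS$. Each of them reproduces the data exactly.
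\item[(ii)] For every sequence $0<\epsilon_k\le\epsilon_*$ with $\sum_k\epsilon_k=\infty$, the iteration (\ref{iter}) started from the completely mixed state strictly increases the likelihood in each step. It converges to a MaxLik state $\rho^{(\infty)}$ with $\bra\Phi\rho^{(\infty)}\ket\Phi\ge1-\eta$.
\end{itemize}}

We give the construction and its mechanism here, and the error estimates in the Appendix. Each local space is
\[
\cC\oplus\cP,\qquad \cC=\cC_+\oplus\cC_-,\qquad\cP=\cS\oplus\cT .
\]
Here $\dim\cC_+=KM$ and $\dim\cC_-=M$, with large integers $K$ and $M$, and $\cT$ is the direct sum of $L=m^2+2$ copies of $\mathbb C^m$. Fix $\beta=0.9$, $\gamma=0.1$ and distinct numbers $b_1,\dots,b_L\in[0.9,0.95]$. Let $B$ be the operator equal to $\beta$ on $\cC$, to $1$ on $\cS$, and to $b_l$ on the $l$th copy in $\cT$.

Given positive $m\times m$ matrices $N_l$, define $V:\cS\to\cT$ by $V\psi=(N_1^{1/2}\psi,\dots,N_L^{1/2}\psi)$. Let $G$ equal $\pm\beta\gamma$ on $\cC_\pm$ and $\kappa(V+V^\dag)$ on $\cP$, where $\kappa>0$ is small. The first POVM is
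\begin{equation}\label{povm}
\Pi_\pm=(B\pm G)/2,\qquad\Pi_0=\id-B .
\end{equation}
The second is defined in the same way, with matrices $N'_l$ giving an operator $G'$. We take $\kappa$ small enough that $\|G\|,\|G'\|\le0.1$.

A state never gives the outcome $0$ on either side exactly when it is supported on $\cS\otimes\cS$. Since $G$ and $G'$ have no matrix elements within $\cS$, every such state gives the four remaining outcomes equal probabilities. This proves (i).

The spectrum of $(B\pm G)\otimes(B\pm G')$ lies in $[0.64,1.21]$. Consequently the spectra of $R$ and $A_k$ lie in $(1/2,2)$, and Eq.~(\ref{mono}) applies. The iterates have full rank, so $\sigma=0$ would imply $R=\id$ and give a MaxLik state of full rank, contrary to (i). The likelihood therefore increases strictly.

We choose $N_l$ and $N'_l$ so as to control the operators
\begin{equation}\label{H}
H_A=\sum_l\frac{N_l}{1-b_l},\qquad H_B=\sum_l\frac{N'_l}{1-b_l},\qquad H=\sum_{l,l'}\frac{N_l\otimes N'_{l'}}{1-b_lb_{l'}} .
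\end{equation}
These describe virtual transitions from $\cS$ to $\cT$ and back, as in the perturbative gadgets of Hamiltonian complexity \cite{gadgets}. The matrix $\Gamma_{ll'}=1/(1-b_lb_{l'})$ is the Gram matrix of the linearly independent sequences $(1,b_l,b_l^2,\dots)$, so it defines a scalar product on $\mathbb R^L$. As $L=m^2+2$, there are $\Gamma$-orthonormal vectors $e^1,\dots,e^{m^2}$ that are $\Gamma$-orthogonal to $(1,\dots,1)$ and satisfy $\sum_le^p_l/(1-b_l)=0$. Write $\proj\Phi=\sum_{p=1}^{m^2}E_p\otimes E'_p$ with Hermitian factors, and pick unit vectors $a,a'\in\cS$ with $\langle aa'|\Phi\rangle\ne0$. Set
\[
N_l=\nu\id+\sum_pe^p_lE_p+\nu_0\proj a,\qquad N'_l=\nu\id+\sum_pe^p_lE'_p+\nu_0\proj{a'},
\]
with $\nu$ large enough for positivity.

For $\nu_0=0$, the operators $H_A$, $H_B$ and $H-\proj\Phi$ are multiples of the identity. For small $\nu_0>0$, the largest eigenvalues of $H_A$, $H_B$ and $H$ are therefore simple. Their eigenvectors are $a$, $a'$, and a vector that is arbitrarily close to $\Phi$ and not orthogonal to $a\otimes a'$. It suffices to prove the theorem for this last vector, which we call $\Phi$ from now on.

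To follow the iteration, denote by $n,x,x',y$ the expectation values of $B\otimes B$, $G\otimes B$, $B\otimes G'$ and $G\otimes G'$. Equation~(\ref{R}) becomes
\begin{equation}\label{Rex}
R=\frac14\sum_{i,j=\pm1}\frac{(B+iG)\otimes(B+jG')}{n+ix+jx'+ijy}.
\end{equation}
All iterates are block diagonal with respect to $\cC_+,\cC_-,\cP$ on each side. For large $M$, nearly all the initial weight is in $\cC\otimes\cC$. We first study the \emph{reduced iteration}, in which $n,x,x',y$ are evaluated in the normalized $\cC\otimes\cC$ block alone, while $A_k$ still acts on all blocks.

This block is described by the probabilities $\mu_{ss'}$ of the subspaces $\cC_s\otimes\cC_{s'}$, $s,s'=\pm1$. Let $\xi,\xi',\chi$ be the means of $s,s',ss'$. In the reduced iteration $\mu_{+-}=\mu_{-+}$, so $\xi'=\xi$, and the eigenvalue of $R$ on $\cC_s\otimes\cC_{s'}$ is
\[
R_{ss'}=\frac14\sum_{i,j}\frac{(1+i\gamma s)(1+j\gamma s')}{1+(i+j)\gamma\xi+ij\gamma^2\chi}.
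\]
With $D_\pm=1\pm2\gamma\xi+\gamma^2\chi$ and $D_0=1-\gamma^2\chi$, we find
\[
R_{++}+R_{--}-2R_{+-}=\frac{4\gamma^4[2\xi^2-\chi(1+\gamma^2\chi)]}{D_0D_+D_-},\qquad
R_{++}R_{--}-R_{+-}^2=\frac{4\gamma^4(\xi^2-\chi)}{D_0^2D_+D_-}.
\]
The numbers $A_{ss'}=1-t+tR_{ss'}$ satisfy
\begin{align}
A_{++}-A_{--}&=-\frac{4t\gamma^2\xi}{D_+D_-},\label{diff}\\
A_{++}A_{--}-A_{+-}^2&=\frac{4t\gamma^4}{D_0^2D_+D_-}\Big\{(1-t)D_0^2\xi^2-\big[1-(1-t)\gamma^4\chi^2\big](\chi-\xi^2)\Big\}.\label{det}
\end{align}

We measure the imbalance and the correlation of $\mu$ by
\[
\lambda=\log\frac{\mu_{++}}{\mu_{--}},\qquad\theta=\log\frac{\mu_{++}\mu_{--}}{\mu_{+-}^2},
\]
so that $\lambda_0=2\log K$ and $\theta_0=0$. A step adds $2\log(A_{++}/A_{--})$ to $\lambda$ and $2\log(A_{++}A_{--}/A_{+-}^2)$ to $\theta$. With $\bar\mu=\mu_{++}+\mu_{--}$ we have
\[
\xi=\bar\mu\tanh(\lambda/2),\qquad\chi-\xi^2=\frac{\bar\mu^2(1-e^{-\theta})}{\cosh^2(\lambda/2)},
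\]
and $\bar\mu\ge1/2$ if $\theta\ge0$. For $\lambda_k,\theta_k\ge0$, Eqs.~(\ref{diff}), (\ref{det}) and the mean value theorem thus give
\begin{align}
\lambda_{k+1}-\lambda_k&=-t_kg_k\min(\lambda_k,1),\label{lam}\\
\theta_{k+1}-\theta_k&=t_k(1-t_k)g'_k\min(\lambda_k,1)^2-t_kg''_ke^{-\lambda_k}\min(\theta_k,1).\label{theta}
\end{align}
Here $g_k,g'_k,g''_k$ lie in $[g_*,1)$ for an absolute constant $g_*>0$. By induction, $\lambda_k$ and $\theta_k$ remain non-negative.

The first term in Eq.~(\ref{theta}) is due to dilution and vanishes at $t_k=1$. It causes the iteration to pass through three stages.
\begin{itemize}
\item While the initial imbalance is being removed, $(\xi,\chi)\approx(1,1)$, and $\theta$ grows to order $\log K$. The operator $R$ is close to
\[
Q_1=(B-\gamma G)\otimes(B-\gamma G')/[\beta^2(1-\gamma^2)^2].
\]
\item Once the imbalance is gone, $s$ and $s'$ are almost perfectly correlated, $(\xi,\chi)\approx(0,1)$. The data show no correlation, and the algorithm spends a long time removing it. Meanwhile $R$ is close to
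\[
Q_2=(B\otimes B-\gamma^2G\otimes G')/[\beta^2(1-\gamma^4)].
\]
\item Finally $(\xi,\chi)\to(0,0)$, and $R$ tends to $Q_3=B\otimes B/\beta^2$.
\end{itemize}

On the block $\cP\otimes\cP$, each stage acts as a power iteration. We use the following standard fact of degenerate perturbation theory \cite{kato}. Let $B_0$ and $W$ be Hermitian, let the largest eigenvalue of $B_0$ be $1$ with eigenprojector $P$, and let $PWP=0$. Suppose that $PW(\id-B_0)^{-1}WP$, acting on the range of $P$, has a simple largest eigenvalue with eigenvector $\psi$. Then for small real $\zeta\ne0$ the largest eigenvalue of $B_0+\zeta W$ is simple, its gap is at least a constant times $\zeta^2$, and its eigenvector is $\psi+O(\zeta)$.

For the two factors of $Q_1$ and for $Q_2$, the second-order operators are those of Eq.~(\ref{H}). Hence, on $\cP\otimes\cP$, the operators $Q_1$ and $Q_2$ have gaps of at least a constant times $\kappa^4$, and leading eigenvectors
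\begin{equation}\label{psi}
\psi_1=a\otimes a'+O(\kappa),\qquad\psi_2=\Phi+O(\kappa^2).
\end{equation}
The second stage thus drives this block to $\Phi$. The third stage moves all the weight into $\cS\otimes\cS$, where $Q_3$ is a multiple of the identity and leaves $\Phi$ alone. In the Appendix we prove these assertions for the true iteration, choosing first $\kappa$ small, then $K$ large, and finally $M$ large. This completes the proof of the theorem.

Since the step sequence is arbitrary, it may be chosen adaptively. The theorem covers every constant $\epsilon\le\epsilon_*$, and the random steps suggested in Ref.~\cite{diluted} if their distribution is supported in $(0,\epsilon_*]$. It does not cover strategies that take undiluted steps whenever these increase the likelihood, which are also suggested there.

Finally, there is a way to shorten the step that respects independence. By Eq.~(\ref{factor}), the map $\rho\to\mathcal N[R^s\rho R^s]$ preserves product states for every $s$. (Powers of the gradient are also used in a different multiplicative algorithm \cite{zhao}.) If $R>0$, the derivative of $\ell$ at $s=0$ is $2\Tr[\rho(R-\id)\log R]$, which is positive unless $R\rho=\rho$. Small $s$ thus increases the likelihood, just as small $\epsilon$ does.

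No other function of $R$ will do. Let $h$ be continuous and positive on $(0,\infty)$, and suppose that the first iterate $\mathcal N[h(R)^2]$ is a product state for all independent experiments with $R>0$. Any positive definite $d\times d$ matrix of trace $d$ occurs as $R_A(\id/d)$, with a single observed outcome. Taking $R_A$ with eigenvalues $r,1,\dots$ and $R_B$ with eigenvalues $r',1,\dots$, we obtain $h(rr')h(1)=h(r)h(r')$. Therefore $h(r)=h(1)r^s$ for some $s$.

\section{Examples}

First, take two independent copies of the qubit example of Ref.~\cite{diluted}, where $\ket0$ and $\ket1$ have frequencies $1/3$ and $2/3$. One step with $\epsilon=1$ gives $\rho^{(1)}\propto{\rm diag}(13^2,17^2,17^2,25^2)$. This state is correlated, since $13\cdot25\ne17^2$. The POVM elements commute, so all iterates remain separable.

Second, entangled iterates occur already for two qubits. On each side, let the observed outcomes be $\ket0$ and $(\ket0+\ket1)/\sqrt2$, with frequencies $1-f$ and $f$, and take $\epsilon=1/f$ with $f$ small. The operator $R_A(\id/2)$ has eigenvalues $2-O(f)$ and $O(f)$, and leading eigenvector $\ket a=\ket0+(f/2)\ket1+O(f^2)$. Hence $\rho^{(1)}$ has the eigenvector $\ket{aa}$, and its other three eigenvalues are $O(f^2)$.

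Let $\ket b=\ket0+f\ket1+O(f^2)$ be the unit vector along $R_A(\proj a)\ket a$, and let $\ket c$ be a real unit vector orthogonal to it. Each of the four terms of $R(\rho^{(1)})$ differs from the corresponding term of $R_A(\proj a)^{\otimes2}$ by a factor $1+O(f^2)$. For $U=f\id+R(\rho^{(1)})$ this gives
\[
\bra{aa}U\ket{bc}=O(f^2),\qquad\bra{aa}U\ket{cc}=f^3/4+O(f^4).
\]
Moreover, $U\ket{bc}$ and $U\ket{cc}$ are $O(f)$, and $U\ket{bb}=\ket{aa}+O(f)$. Thus $\rho^{(2)}=\mathcal N[U\rho^{(1)}U]$ has populations $O(f^4)$ in $\ket{bc}$ and $\ket{cb}$, while $\bra{bb}\rho^{(2)}\ket{cc}=f^3/4+O(f^4)$. For small $f$ its partial transpose is not positive, so it is entangled \cite{peres}, although only weakly.

Third, consider the experiment of the theorem with a constant $\epsilon\le\epsilon_*$. Let the algorithm stop once the largest eigenvalue of $R-\id$ falls below a tolerance \cite{glancy}. This eigenvalue is positive at every step and tends to zero. For a small enough tolerance, the run therefore stops at a state whose fidelity with $\Phi$ exceeds $1-2\eta$. Only finitely many steps are involved, so by continuity the same holds under sufficiently small sampling errors.

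It also holds if each party performs, with a sufficiently small probability, a tomographically complete POVM with positive definite elements. Let the data be the exact statistics of a product state on $\cS\otimes\cS$. That state is then the unique MaxLik solution. Nevertheless, for a fixed small tolerance and a small enough admixture, the algorithm stops near $\Phi$.

In summary, for suitably designed incomplete measurements with three outcomes per system, dilution turns uncorrelated data into an arbitrarily good approximation of any pure entangled state. Neither monotonic growth of the likelihood nor convergence to its maximum reveals the problem. Among updates by a continuous positive function of $R$, only powers always preserve independence.

\appendix

\section{Convergence to the entangled state}

We fix $N_l$, $N'_l$ and $\epsilon_*$, and set $K=\lceil\exp(\kappa^{-5})\rceil$. Positive constants $c,C$ may change from line to line. They do not depend on $\kappa$, $M$ or the step sequence, and neither do the constants in $O(\cdot)$. The symbol $o(1)$ refers to $\kappa\to0$, with the same uniformity. Note that $1-t_k\ge c$. We measure time by $\tau_k=t_0+\dots+t_{k-1}$, which tends to infinity.

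Put $X_k=A_{k-1}\cdots A_0$, so that $\rho^{(k)}=\mathcal N[X_kX_k^\dag]$, and let $Y_k$ be the $\cP\otimes\cP$ block of $X_k$. We say that $Y_k$ is \emph{aligned} with a unit vector $\psi$ if
\[
h_k(\psi)=\frac{\|(\id-\proj\psi)Y_k\|_2}{\|\bra\psi Y_k\|_2}=o(1),
\]
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. The fidelity of $\mathcal N[Y_kY_k^\dag]$ with $\psi$ is $1/(1+h_k^2)$.

\emph{The stages of the reduced iteration.} Let $T_1$ be the first time at which $\lambda\le1$. By Eq.~(\ref{lam}), $c\log K\le T_1\le C\log K$. Also, $\lambda\ge g_*(T_1-\tau)$ before $T_1$, and $\lambda\le e^{-g_*(\tau-T_1)}$ afterwards. The negative terms of Eq.~(\ref{theta}) therefore sum to $O(1)$ before $T_1$, and the positive terms sum to $O(1)$ after $T_1$. In particular, $\theta$ lies between $c\log K$ and $C\log K$ at time $T_1$.

Let $T_2$ be the first later time at which $\theta\le1$. Between $T_1$ and $T_2$, the negative term of Eq.~(\ref{theta}) has size between $ct_k$ and $t_k$. Hence $c\log K\le T_2-T_1\le C\log K$, and $\theta\ge c(T_2-\tau)-C$ on this interval. After $T_2$ we have $\theta\le C$, so $\min(\theta,1)\ge c\theta$, and Eq.~(\ref{theta}) gives $\theta\le Ce^{-c(\tau-T_2)}$.

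Now use $1-\mu_{++}\le3e^{-\lambda/2}$ in the first stage, $\xi\le\lambda$ and $1-\chi\le2e^{-\theta/2}$ in the second, and $\xi\le\lambda$ and $0\le\chi-\xi^2\le\theta$ in the third. In stage $j=1,2,3$, the distance of $(\xi,\chi)$ from the value given in the text, and with it $\|R-Q_j\|$, is at most
\begin{equation}\label{stages}
C\exp\big[-c\min(|\tau-T_1|,|\tau-T_2|)\big].
\end{equation}

\emph{The block $\cP\otimes\cP$ in the reduced iteration.} We need two estimates. First, suppose that $\|R-Q_j\|\le\zeta$ for $j=1$ or $2$. Let $\Delta\ge c\kappa^4$ be the gap of $Q_j$ on this block, and let $\alpha\in(1/2,2)$ be the largest eigenvalue of $(1-t_k)\id+t_kQ_j$ there. If $h_k=h_k(\psi_j)$ satisfies $\zeta(1+h_k)\le1/4$, then
\begin{equation}\label{cone}
h_{k+1}\le\frac{(\alpha-t_k\Delta)h_k+t_k\zeta(1+h_k)}{\alpha-t_k\zeta(1+h_k)}\le(1-t_k\Delta/2)h_k+4t_k\zeta(1+h_k)^2 .
\end{equation}
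Thus, if $\zeta=o(\kappa^4)$ and $h$ is initially $O(1)$, it stays bounded, and $Y$ is aligned with $\psi_j$ after a time $c\kappa^{-5}$.

Second, write Eq.~(\ref{Rex}) as
\begin{equation}\label{coef}
R=r_0B\otimes B+r_1G\otimes B+r'_1B\otimes G'+r_2G\otimes G',
\end{equation}
and put $\delta=|x|+|x'|+|y|$. Expanding the denominators, we find
\begin{equation}\label{lin}
c\le r_0\le C,\qquad(r_1,r'_1,r_2)=-(x,x',y)/n^2+O(\delta^2).
\end{equation}
On $\cP\otimes\cP$ it follows that
\begin{equation}\label{freeze}
A_k=(1-t_k+t_kr_0)\big[J_k+O(\kappa t_k\delta_k)\big],
\end{equation}
where $0\le J_k\le\id$ and $J_k$ is the identity on $\cS\otimes\cS$. Over any set of consecutive steps with $\kappa\sum t_k\delta_k=o(1)$, the product of the brackets differs from that of the $J_k$ by $o(1)$. Such steps preserve alignment with a vector of $\cS\otimes\cS$.

Consider now the windows $|\tau-T_1|\le\kappa^{-1/2}$ and $|\tau-T_2|\le\kappa^{-1/2}$. Outside them, the bound (\ref{stages}) is $o(\kappa^4)$. Inside them, $\kappa\sum t_k\delta_k=O(\sqrt\kappa)$. Since $Y_0=\id$, we have $h_0(\psi_1)=O(1)$. By Eqs.~(\ref{cone}) and (\ref{psi}), $Y$ enters the first window aligned with $a\otimes a'$, and by Eq.~(\ref{freeze}) it is still so on leaving. At that point $h(\psi_2)=O(1)$, because $\langle aa'|\Phi\rangle\ne0$. By Eq.~(\ref{cone}) again, $Y$ enters the second window aligned with $\Phi$. It remains aligned with $\Phi$ forever, by Eq.~(\ref{freeze}) and the bound $\delta\le Ce^{-c(\tau-T_2)}$ after $T_2$.

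\emph{The relative sizes of the blocks.} Let $u$ be the Hilbert--Schmidt norm of the $\cC\otimes\cC$ block of $X$, and $w$ that of the blocks $\cC\otimes\cP$ and $\cP\otimes\cC$ together. Let $v$ and $z$ be the norms of $PY$ and $(\id-P)Y$, where $P$ projects onto $\cS\otimes\cS$. Define
\[
F_1=\frac{w^2}{uv},\qquad F_2=\frac zv,\qquad F=F_1+F_2,\qquad\Xi=|\xi|+|\xi'|+|\chi|,\qquad\mathcal E=\sqrt\kappa\,\Xi+F .
\]
Put $\alpha_j=1-t+tr_0\beta^j$, and suppose that $F_2\le1$. Up to errors $O(t\delta)$ in the factors, one step multiplies $v$ by $\alpha_0$, $u$ by $\alpha_2$, and $w$ by at most $\alpha_1$. As in Eq.~(\ref{cross}),
\[
\alpha_0\alpha_2-\alpha_1^2=t(1-t)r_0(1-\beta)^2\ge ct .
\]
Furthermore, $B\otimes B\le0.95$ on the complement of $\cS\otimes\cS$ in $\cP\otimes\cP$. Marking values after the step with a superscript $+$, we conclude that
\begin{equation}\label{ratios}
F_1^+\le(1-ct)F_1,\qquad F_2^+\le(1-ct)F_2+C\kappa t\delta,\qquad(u/v)^+\le(1-ct)\,u/v
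\end{equation}
whenever $F_2\le1$ and $\delta$ is below a small constant. Equations (\ref{coef})--(\ref{ratios}) hold for both the reduced and the true iteration.

In the reduced iteration $u$ and $w^2$ are proportional to $M$, so $\mathcal E$ does not depend on $M$. At the end of the second window, which comes before time $C\log K$, we have $F_2=o(1)$, and $F_1$ is bounded in terms of $\kappa$ alone. By Eqs.~(\ref{stages}) and (\ref{ratios}), there is a later time $T_3$, depending on $\kappa$ but not on $M$ or the step sequence, after which $\mathcal E\le\kappa/2$.

\emph{The true iteration.} Apart from multiplicities, $X_k$ consists of four scalars, four operators on $\cP$ and one operator on $\cP\otimes\cP$. Up to time $T_3+1$, these and their inverses are bounded independently of $M$ and the step sequence. The relative weight outside $\cC\otimes\cC$ is then at most $C_\kappa/M$, where $C_\kappa$ denotes constants that may depend on $\kappa$. A reduced step changes these variables by $t_k$ times a Lipschitz function of them, and a true step differs from it by at most $t_kC_\kappa/M$. By the discrete Gronwall inequality, the two iterations differ by at most $C_\kappa/M$ up to time $T_3+1$.

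We can therefore fix $M$ so that, for every step sequence, the true iteration has $\mathcal E\le\kappa$ and $Y$ aligned with $\Phi$ at the first index $k_3$ with $\tau_{k_3}\ge T_3$. It remains to control all later steps.

Suppose that $\mathcal E\le\kappa$ at some step, and let $q$ be the relative weight of $\cC\otimes\cC$. The mixed blocks have relative weight at most $w^2/(u^2+v^2)\le F_1$. The block $\cP\otimes\cP$ contributes $O(F_2)$ to $x,x',y$, since the corresponding operators have no matrix elements within $\cS\otimes\cS$. Therefore
\begin{equation}\label{res}
(x,x',y)=q\beta^2(\gamma\xi,\gamma\xi',\gamma^2\chi)+O(F),\qquad\delta\le C(q\Xi+F)\le C\sqrt\kappa .
\end{equation}
The new probabilities $\mu^+_{ss'}$ are proportional to
\[
\mu_{ss'}\big[\alpha_2+t\beta^2(\gamma r_1s+\gamma r'_1s'+\gamma^2r_2ss')\big]^2 .
\]
The covariance matrix of $s,s',ss'$ is the identity up to $O(\Xi)$. Equations (\ref{lin}) and (\ref{res}) thus give
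\[
\xi^+=\Big(1-\frac{2t\beta^4\gamma^2q}{\alpha_2n^2}\Big)\xi+t\,O(F+q\Xi^2).
\]
The same formula holds for $\xi'$, and for $\chi$ with $\gamma^4$ in place of $\gamma^2$. The factors in parentheses are positive and $\Xi\le\sqrt\kappa$, so $\Xi^+\le(1-ctq)\Xi+CtF$. Combining this with Eqs.~(\ref{ratios}) and (\ref{res}), we obtain, for small $\kappa$,
\[
\mathcal E^+-\mathcal E\le-ct(\sqrt\kappa\,q\Xi+F)+Ct\sqrt\kappa\,F+Ct\kappa(q\Xi+F)\le-c\sqrt\kappa\,t\delta .
\]
By induction, $\mathcal E\le\kappa$ for all $k\ge k_3$, and $\sum_{k\ge k_3}t_k\delta_k\le C\sqrt\kappa$.

By Eq.~(\ref{freeze}), $Y_k$ stays aligned with $\Phi$. Once the scalar factors in that equation are removed, $PY_k$ has summable increments and converges to a nonzero limit. Since $\sum_kt_k=\infty$, Eq.~(\ref{ratios}) shows that $z/v$, $u/v$ and $w^2/v^2=F_1u/v$ tend to zero. Hence $\rho^{(k)}$ converges to a state supported on $\cS\otimes\cS$, whose fidelity with $\Phi$ is $1-o(1)$. Taking $\kappa$ small enough proves (ii).

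\begin{thebibliography}{99}

\bibitem{hradil} Z. Hradil, Phys. Rev. A {\bf 55}, R1561 (1997).

\bibitem{rrr} Z. Hradil, J. \v{R}eh\'{a}\v{c}ek, J. Fiur\'{a}\v{s}ek, and M. Je\v{z}ek, in {\it Quantum State Estimation}, Lect. Notes Phys. {\bf 649} (Springer, Berlin, 2004); A. I. Lvovsky, J. Opt. B {\bf 6}, S556 (2004).

\bibitem{diluted} J. \v{R}eh\'{a}\v{c}ek, Z. Hradil, E. Knill, and A. I. Lvovsky, Phys. Rev. A {\bf 75}, 042108 (2007).

\bibitem{goncalves} D. S. Gon\c{c}alves, M. A. Gomes-Ruggiero, and C. Lavor, Quantum Inf. Comput. {\bf 14}, 966 (2014).

\bibitem{oberender} F. Oberender, arXiv:2508.14549.

\bibitem{teo} Y. S. Teo, H. Zhu, B.-G. Englert, J. \v{R}eh\'{a}\v{c}ek, and Z. Hradil, Phys. Rev. Lett. {\bf 107}, 020404 (2011).

\bibitem{keith} A. C. Keith, C. H. Baldwin, S. Glancy, and E. Knill, Phys. Rev. A {\bf 98}, 042318 (2018).

\bibitem{bias} S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, and N. Srebro, arXiv:1705.09280; Z. Li, Y. Luo, and K. Lyu, arXiv:2012.09839.

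\bibitem{schwemmer} C. Schwemmer {\it et al.}, Phys. Rev. Lett. {\bf 114}, 080403 (2015).

\bibitem{rosset} D. Rosset, R. Ferretti-Sch\"obitz, J.-D. Bancal, N. Gisin, and Y.-C. Liang, Phys. Rev. A {\bf 86}, 062325 (2012).

\bibitem{horodecki} R. Horodecki, M. Horodecki, and P. Horodecki, Phys. Rev. A {\bf 59}, 1799 (1999).

\bibitem{gadgets} J. Kempe, A. Kitaev, and O. Regev, SIAM J. Comput. {\bf 35}, 1070 (2006).

\bibitem{kato} T. Kato, {\it Perturbation Theory for Linear Operators} (Springer, Berlin, 1966), Chap. II.

\bibitem{zhao} R. Zhao, arXiv:2207.13198.

\bibitem{peres} A. Peres, Phys. Rev. Lett. {\bf 77}, 1413 (1996).

\bibitem{glancy} S. Glancy, E. Knill, and M. Girard, New J. Phys. {\bf 14}, 095017 (2012).

\end{thebibliography}
\end{document}
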